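# Mixed-type PCA of counts and continuous variables without normal scores: minimax rates for the latent covariance at typical loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mixed-type principal component analysis (PCA), the observed variables depend on a low-rank latent vector through exponential family distributions, and the components are read from the latent covariance matrix. We determine how well this matrix can be estimated when normality of the scores is weakened to sub-Gaussianity. We consider a fixed number of Poisson, exponential and Gaussian variables, the last with known error variances. The loadings may have any sparsity pattern but must avoid a null set. The minimax rate is governed by a combinatorial index $\kappa\in[0,1]$ of the loadings: it is $n^{-1/2+o(1)}$ if $\kappa<1/2$ and $\exp\{-(\log n)^{2(1-\kappa)+o(1)}\}$ otherwise. One minimum distance estimator attains both rates. It needs a tail bound, but neither the loadings nor the latent dimension. For count data with a latent direction that raises all intensities, $\kappa<1/2$ is exactly the Anderson–Rubin condition of classical factor analysis.

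## 1 Introduction

### 1.1 Problem description and past approaches

Ordinary PCA needs no model for the distribution of the scores, which is one reason why it can be used to search for clusters and outliers. Its extensions to mixed-type data usually give up this property. The MTPCA method of Heinonen and Virta (2026) assumes a normal latent vector $W$ and recovers $\Sigma=\mathrm{Cov}(W)$ from the first two moments of the data. Normality also underlies the count models of Aitchison and Ho (1989), Chiquet et al. (2018) and Virta and Artemiou (2023).

The assumption matters. For a Poisson variable with intensity $e^W$, the MTPCA estimate of $\mathrm{Var}(W)$ converges to $\log \mathrm E e^{2W}-2\log \mathrm E e^{W}$. If $W=\pm1$ with equal probabilities, this limit is about $0.46$, while the variance is $1$.

Three lines of work avoid normality. The first treats the scores as fixed parameters (Collins et al., 2001). Its consistency theory lets the number of variables diverge (Liu et al., 2023; Huang and Gu, 2026). The second eliminates the scores through exact or approximate estimating equations (Ma and Genton, 2010; Dhaene and Weidner, 2023). It is aimed primarily at the parameters shared by all subjects, such as the span of the loadings. The principal variances and the axes within this span also depend on the score distribution.

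The third line is the closest to ours. Liu et al. (2018) and Kenney et al. (2021) correct the sample covariance for Poisson noise without modelling the intensities. Kenney et al. prove consistency, under a moment condition, for transformations of the intensity with a globally convergent power series. They note that this excludes the logarithm, for which they use an approximation. To our knowledge, the attainable accuracy on the logarithmic scale, and the effect of low rank on it, have not been determined.

### 1.2 Our contributions

We answer these questions for a fixed number of Poisson, exponential and Gaussian variables, with sub-Gaussian scores and known Gaussian error variances. The results hold for *typical* loadings, a class that contains almost every row rescaling of every loading matrix. Binary variables are not covered.

The answer depends on the sets of counts whose intensities can tend to zero together. For each such set, divide the number of latent dimensions measured only by that set by the size of the set. Let $\kappa$ be the largest ratio. We prove the following.

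- If $\kappa<1/2$, normality can be dropped at the price of a factor $n^{o(1)}$ in the rate for $\Sigma$.
- If $\kappa\ge 1/2$, the minimax rate is $\exp\{-(\log n)^{2(1-\kappa)+o(1)}\}$. For $\kappa>1/2$ this is slower than every power of $n$, even when the span of the loadings is known.
- For $\kappa>1/2$, the obstruction occurs next to every normal model. The score density can be changed by a factor $1+o(1)$, undetectably, while $\Sigma$ moves by more than any power of $1/n$.

Several ingredients are classical. The estimator is of the minimum distance type of Deely and Kruse (1968). Analytic continuation is an established tool for functionals of mixtures (Polyanskiy and Wu, 2019), and Diophantine conditions appear in deconvolution in Johnstone and Raimondo (2004). We use interpolation on separated sets (Ingham, 1936; Kahane, 1962) and a Gaussian-damped sinc kernel (Qian, 2003). The lower bound is a quantitative, multivariate relative of the moment indeterminacy of the lognormal law (Heyde, 1963).

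### 1.3 Manuscript structure

Section 2 introduces the model, the index and the estimator, and states the theorems. Section 3 evaluates the index for dense and sparse loadings. Section 4 discusses what remains open. All proofs are in Appendix A.

## 2 Mixed-type PCA with an unknown score distribution

### 2.1 Model

Let $W=\mu+UZ$, where $U\in\mathbb R^{p\times d}$ has rank $d\geq1$ and $Z$ has mean zero and a non-singular covariance matrix. Write $S$ for the column space of $U$. Given $W$, the coordinates of $X$ are independent, and each has one of the distributions
$$
X_j\mid W\sim \mathrm N(W_j,\tau_j^2),\qquad X_j\mid W\sim \mathrm{Exp}(e^{W_j}),\qquad X_j\mid W\sim\mathrm{Poi}(e^{W_j}).
$$
There are $p_1,p_2,p_3$ variables of these three types. The exponential distribution is parametrized by its rate, and the variances $\tau_j^2>0$ are known. The indices of the counts form the set $\mathcal C$. We observe $n$ independent copies of $X$.

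Let $G$ be the law of $W$, with mean $\mu(G)$ and covariance $\Sigma(G)$, and let $P_G$ be the law of $X$. Norms are Euclidean or spectral unless indicated otherwise. Fix $A\ge 4d$ and define
$$
\begin{aligned}
\mathcal G_k&=\{G:\ \mathrm E_G\exp(\|W\|^2/A)\le2,\ \operatorname{rank}\Sigma(G)\le k\},\\
\mathcal G(S)&=\{G\in\mathcal G_d:\ \operatorname{col}\Sigma(G)=S,\ \lambda_d(\Sigma(G))\ge 1/A\},
\end{aligned}
$$
where $\lambda_d$ is the $d$th largest eigenvalue. The scores may be skewed, dependent, multimodal or discrete. The minimax risk is
$$
\mathcal R_n(S)=\inf_{\tilde\Sigma}\ \sup_{G\in\mathcal G(S)}\mathrm E_G\|\tilde\Sigma-\Sigma(G)\|,
$$
where the estimator $\tilde\Sigma$ is allowed to depend on $S$.

### 2.2 An index of the loadings

For an index set $I$, let $\mathbb R^I$ and $\mathbb Z^I$ denote the real and integer vectors supported on $I$. For a subspace $E$, let $\Pi_E$ be the orthogonal projection onto $E$, and let $E_I$ be the projection of $E$ onto $\mathbb R^I$.

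**Definition 1.** A non-empty set $I\subset\mathcal C$ is *silent* if some $v\in S$ has $v_j<0$ for all $j\in I$. Put
$$
r(I)=\dim(S\cap\mathbb R^I),\qquad \kappa=\max_{I\text{ silent}}\frac{r(I)}{|I|},
$$
with $\kappa=0$ if no set is silent.

For subjects far out in the direction $v$, the counts in $I$ are zero with high probability. The number $r(I)$ is the loss of rank when the rows in $I$ are deleted from $U$. It therefore counts the latent dimensions that the remaining variables do not measure.

We also need an arithmetic condition.

**Definition 2.** A subspace $E$ is *non-resonant* if, whenever $J$ and $a\in(0,1]$ satisfy $\dim E_I\ge a|I|$ for all $I\subset J$, we have
$$
\inf_{0\ne h\in\mathbb Z^J}\|h\|^{\gamma}\,\|\Pi_Eh\|>0\qquad\text{for every }\gamma>1/a-1 .
$$
The space $S$ is *typical* if $S\cap\mathbb R^I$ and $S^\perp\cap\mathbb R^I$ are non-resonant for all $I$.

**Lemma 1.** *For every $U$ of rank $d$, the column space of $\operatorname{diag}(s)U$ is typical for almost every $s\in(0,\infty)^p$. Consequently, within each zero pattern, almost every matrix of rank $d$ has a typical column space.*

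Such a rescaling changes neither the zero pattern nor $\kappa$.

### 2.3 Estimation of the model parameters and the latent dimension

Let $\Delta(P,\tilde P)$ be the supremum of $|P(K)-\tilde P(K)|$ over all products $K$ of $p$ intervals, and let $P_n$ be the empirical distribution. Define $\hat d$ as the smallest $k$ for which some $\hat G\in\mathcal G_k$ satisfies
$$
\Delta(P_{\hat G},P_n)<n^{-1/2}\log n ,
$$
and put $\hat\Sigma=\Sigma(\hat G)$. If no law qualifies, put $\hat d=0$ and $\hat\Sigma=0$. A measurable choice is obtained by searching fixed countable dense subsets of the classes $\mathcal G_k$. The procedure uses $A$, but not $S$, $d$ or $\kappa$.

**Theorem 1.** *In the model of Section 2.1, let $S$ be typical. Then, as $n\to\infty$,*
$$
\mathcal R_n(S)=
\begin{cases}
n^{-1/2+o(1)}, & \kappa<1/2,\\[2pt]
\exp\{-(\log n)^{2(1-\kappa)+o(1)}\}, & \kappa\ge1/2 .
\end{cases}
$$
*The maximal risk of $\hat\Sigma$ over $\mathcal G(S)$ satisfies the same formula, and $\mathrm P(\hat d=d)\to1$ uniformly over $\mathcal G(S)$.*

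By the usual perturbation inequalities, the upper bound passes to the principal variances, and to the principal axes whose eigenvalues are separated from the others. It rests on the following deterministic result.

**Theorem 2.** *Let $S$ be typical with $\kappa<1$. As $\epsilon\to0$, uniformly over $G\in\mathcal G(S)$ and $\tilde G\in\mathcal G_d$ with $\Delta(P_G,P_{\tilde G})\le\epsilon$,*
$$
\|\mu(G)-\mu(\tilde G)\|+\|\Sigma(G)-\Sigma(\tilde G)\|\le
\begin{cases}
\epsilon^{1-o(1)}, & \kappa<1/2,\\[2pt]
\exp\{-(\log \epsilon^{-1})^{2(1-\kappa)-o(1)}\}, & \kappa\ge1/2 .
\end{cases}
$$

No arithmetic condition is imposed on $\tilde G$.

For intuition about the value $1/2$, consider $p$ counts and one component with positive, rationally independent loadings $u$, so that $\kappa=1/p$. The factorial moments reveal the moment generating function of the score at the points $u'x$, $x\in\mathbb N_0^p$. About $t^p$ of these points lie below $t$. A non-zero difference of two sub-Gaussian moment generating functions has only $O(t^2)$ zeros there.

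### 2.4 Sensitivity of the normal model

The lower bound in Theorem 1 comes from a perturbation of the normal model itself.

**Theorem 3.** *Let $S$ be typical with $\kappa>0$, let the silent set $I$ attain $\kappa$, and let $e\in S\cap\mathbb R^I$ be a unit vector. Let $G_0=\mathrm N(\mu,\Sigma)$ with $\operatorname{col}\Sigma=S$. For every $\rho>1-\kappa$ there are laws $G_n$ with mean $\mu$ such that*

1. *$\sup|dG_n/dG_0-1|\to0$;*
2. *the total variation distance between $P_{G_n}^{\otimes n}$ and $P_{G_0}^{\otimes n}$ tends to zero;*
3. *$\Sigma(G_n)=\Sigma+\exp\{-(\log n)^{2\rho}\}\,\{ee'+o(1)\}$.*

When $\kappa>1/2$ we may take $\rho<1/2$. The total variance then changes by more than any power of $1/n$. So does some principal axis, if the non-zero eigenvalues are distinct and $e$ is not an eigenvector. In this regime, the root-$n$ precision of a normal-theory estimator rests on a feature of the score distribution that no goodness-of-fit test can check.

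## 3 Examples

Throughout this section $S$ is typical.

### 3.1 Dense loadings

Suppose that any $d$ rows of $U$ are linearly independent and that $p_3\geq 1$. Let $m$ be the largest number of count rows in an open half-space bounded by a hyperplane through the origin. Then $r(I)=(|I|-p+d)_+$, and hence
$$
\kappa=\Big(1-\frac{p-d}{m}\Big)_+ .
$$
Since $m\le p_3$, the nearly parametric rate holds whenever
$$
p_1+p_2+\tfrac12p_3>d .
$$
If all count rows lie in one such half-space and the inequality is strictly reversed, no polynomial rate is possible. In this sense a count is worth half of a continuous variable. Table 1 lists some small cases.

| Variables | $d$ | $\kappa$ | Minimax rate |
|---|---|---|---|
| 1 count | 1 | $1$ | $\exp\{-(\log n)^{o(1)}\}$ |
| 3 counts | 1 | $1/3$ | $n^{-1/2+o(1)}$ |
| 3 counts | 2 | $2/3$ | $\exp\{-(\log n)^{2/3+o(1)}\}$ |
| 3 counts, 1 continuous | 2 | $1/3$ | $n^{-1/2+o(1)}$ |
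| 5 counts | 2 | $2/5$ | $n^{-1/2+o(1)}$ |

*Table 1: Rates for typical dense loadings with $m=p_3$.*

If $d=p$ and a count is present, then $\kappa=1$. Thus, without a rank restriction, the logarithmic problem of Kenney et al. (2021) does not even admit a rate $\exp\{-(\log n)^c\}$ with $c>0$ over sub-Gaussian laws.

### 3.2 Sparse loadings

Suppose first that the columns of $U$ have disjoint supports. Only the components that load exclusively on counts, all with the same sign, contribute to $\kappa$. If the smallest such component has $l$ non-zero loadings, then $\kappa=1/l$. Three indicators therefore suffice for the nearly parametric rate.

For general patterns, count data often contain a size direction that raises all intensities. The index then has a familiar meaning.

**Corollary 1.** *Suppose that all variables are counts, and that $S$ is typical and contains a vector with positive entries.*

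1. *We have $\kappa<1/2$ if and only if, after the deletion of any one row, $U$ contains two disjoint sets of rows of rank $d$. In that case $\mathcal R_n(S)=n^{-1/2+o(1)}$.*
2. *We have $\kappa>1/2$ if and only if $U$ does not contain two disjoint sets of rows of rank $d$. In that case $n^c\mathcal R_n(S)\to\infty$ for every $c>0$.*

The first condition is the one Anderson and Rubin (1956) introduced to identify unknown error variances in linear factor analysis. Here it arises although the noise law is fully known.

## 4 Discussion

For typical loadings and sub-Gaussian scores, the cost of dropping normality is determined by the ranks and signs of the loadings. Several questions remain.

At $\kappa=1/2$, Theorem 1 gives $\exp\{-(\log n)^{1+o(1)}\}$ and does not decide whether a polynomial rate is possible.

The exceptional set of loadings cannot be removed, and the $o(1)$ terms depend on $S$. For example, if $p$ counts share one intensity, their sum is sufficient. Theorem 3 for a single count then excludes polynomial rates, although $\kappa=1/p$.

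If binary variables are also observed, the upper bound applies to the non-binary block of $\Sigma$ by ignoring them. We claim no lower bound in that case. With binary variables alone and an unknown score distribution, even identifiability fails generically (Cui and Xu, 2026).

Finally, $\hat\Sigma$ serves to establish what is statistically possible. A fast algorithm with the same guarantees, and a treatment of unknown $\tau_j^2$, would be useful.

## Appendix A. Auxiliary results and proofs

The positive constants $c,C$ may change from line to line. They may depend on $p,A,S$, the $\tau_j$ and fixed exponents, and in Section A.3 on $G_0$.

### A.1 Auxiliary results

**Proof of Lemma 1.** The rescaling acts on $S\cap\mathbb R^I$ by $\operatorname{diag}(s)$ and on $S^\perp\cap\mathbb R^I$ by its inverse. It is thus enough to show that $\operatorname{diag}(s)E$ is non-resonant for a fixed $E$ and almost every $s$. Fix $J,a,\gamma$ as in Definition 2; countably many choices suffice. Let $s$ be uniform on a compact cube in $(0,\infty)^p$.

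Let $m_1,\dots,m_p$ be the columns of a matrix whose rows form a basis of $E$. The columns indexed by $I$ have rank $\dim E_I$, and
$$
\|\Pi_{\operatorname{diag}(s)E}\,h\|\ge c\Big\|\sum_js_jh_jm_j\Big\|.
$$
Let $h\in\mathbb Z^J$ have support $I\neq\emptyset$. Order $I$ by decreasing $|h_j|$, and select a basis $\{m_j:j\in I_0\}$ of these columns greedily. The first $i$ indices then contain at least $ai$ members of $I_0$. Conditioning on $s_j$, $j\notin I_0$, gives for $0<t\le1$
$$
\mathrm P\Big(\Big\|\sum_js_jh_jm_j\Big\|\le t\Big)\le C\prod_{j\in I_0}\frac t{|h_j|}\le C\prod_{j\in I}\Big(\frac t{|h_j|}\Big)^a .
$$
The second inequality is summation by parts for the non-increasing, non-negative numbers $\log(|h_j|/t)$.

Take $t=q^{-\gamma}$ and sum over all $h$ with support $I$ and $\|h\|_\infty\le q$. The sum is at most $C(q^{1-a-a\gamma}\log q)^{|I|}$, which is summable over $q=2,4,8,\dots$. The Borel–Cantelli lemma proves the first claim, since almost surely no single $h\neq0$ has projection zero. The second claim follows from Fubini's theorem, because row rescalings preserve zero patterns and null sets. ∎

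**Lemma 2.** *Let $\Xi=-\Xi$ be a finite subset of a subspace $V\ne\{0\}$, containing $0$, whose points are at least $s$ apart. There is a real, even signed measure $\beta$ on $\{v\in V:\|v\|\le C/s\}$, of total variation at most $2$, such that*
$$
\hat\beta(\xi):=\int e^{i\xi'v}\beta(dv)=\mathbb I(\xi=0),\qquad \xi\in\Xi .
$$

*Proof.* Let $\beta^*$ have a smooth even probability density on the unit ball of $V$, dilated by the factor $C/s$. Its Fourier transform decays rapidly, and a ball of radius $ks$ contains $O(k^{\dim V})$ points of $\Xi$. For large $C$, the matrix $(\hat\beta^*(\xi-\zeta))_{\xi,\zeta\in\Xi}$ therefore has unit diagonal and absolute off-diagonal column sums at most $1/2$. Hence there are coefficients with $\sum|c_\zeta|\le2$ and $\sum_\zeta c_\zeta\hat\beta^*(\xi-\zeta)=\mathbb I(\xi=0)$. Take the real, even part of $\sum_\zeta c_\zeta e^{-i\zeta'v}\beta^*(dv)$. ∎

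**Lemma 3.** *Let $1\le R\le T$ and $D=8T/R$. For $t,w,u\in\mathbb R$ put*
$$
k_R(t)=\frac{\sin Rt}{\pi t}\,e^{-Rt^2/D}\,\mathbb I(|t|\le D),\qquad \phi_{R,w}(u)=\sum_{x\in\mathbb Z}k_R(x-u)e^{(x-u)w}.
$$
*Then $|\phi_{R,w}|\le CTe^{D|w|}$. Moreover, $\phi_{R,w}$ is uniformly within $CTe^{2D|w|-T}$ of a trigonometric polynomial $1+\sum_{0<|h|\le R}c_he^{2\pi ihu}$.*

*Proof.* The first bound follows from $|k_R|\le R$. If $|w|>R/2$, then $e^{D|w|}\ge e^{4T}$, and the constant polynomial $1$ works.

Let $|w|\le R/2$. Removing the indicator from $k_R$ adds terms bounded by $Re^{-R|x-u|/2}$ with $|x-u|>D$. Their sum is at most $CRe^{-4T}$. By Poisson summation, the untruncated sum has the Fourier coefficients
$$
c_h=\int_{2\pi h-R}^{2\pi h+R}g(\omega)\,d\omega,\qquad g(\omega)=\sqrt{\frac D{4\pi R}}\exp\Big\{\frac{D(w+i\omega)^2}{4R}\Big\}.
$$
Here $\int g=1$ and $\int_{|\omega|>R}|g|\le2e^{DR/16-DR/4}\le2e^{-T}$. The intervals with $|h|>R$ lie in $\{|\omega|>R\}$ and cover each point at most $R+1$ times. Thus $|c_0-1|+\sum_{|h|>R}|c_h|\le CRe^{-T}$. ∎

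**Lemma 4.** *Put $a(u)=(|u-1|+|u+1|)/2$ and let $a>1$. Suppose that an entire function satisfies $|f|\le\varepsilon$ on $[-1,1]$ and $|f|\le K$ on the ellipse $\{a(u)\le a\}$. Then, on this ellipse,*
$$
|f(u)|\le\varepsilon^{1-\vartheta}K^{\vartheta},\qquad \vartheta=\frac{\operatorname{arcosh}a(u)}{\operatorname{arcosh}a}.
$$

*Proof.* Apply Hadamard's three circles theorem to $f((z+1/z)/2)$. ∎

**Lemma 5.** *Uniformly over $G,\tilde G\in\mathcal G_p$, the differences $\mu(G)-\mu(\tilde G)$ and $\Sigma(G)-\Sigma(\tilde G)$ tend to zero as $\Delta(P_G,P_{\tilde G})\to0$.*

*Proof.* The class $\mathcal G_p$ is weakly compact, and $\mu,\Sigma$ are continuous on it by uniform integrability. The conditional density of $X$ at each point is bounded and continuous in $w$. By Scheffé's lemma, $G\mapsto P_G$ is therefore continuous in total variation.

For the three types of variables, respectively, and for $\xi\in\mathbb R$ and $t\in[0,1]$,
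$$
\begin{gathered}
\mathrm E(e^{i\xi X_j}\mid W)=e^{-\tau_j^2\xi^2/2}e^{i\xi W_j},\qquad \mathrm E(X_j^{-i\xi}\mid W)=\Gamma(1-i\xi)e^{i\xi W_j},\\
\mathrm E\{(1-t)^{X_j}\mid W\}=\exp(-te^{W_j}).
\end{gathered}\tag{1}
$$
Uniqueness of Fourier–Laplace transforms shows that $G\mapsto P_G$ is injective. Compactness gives the claim. ∎

### A.2 Proof of Theorem 2

We first split the latent space according to which intensities are small. On each piece the data control a Laplace transform, but only at integer values of the corresponding arguments. Non-resonance extends this control to large real arguments, and analytic continuation carries it to the origin.

All statements below hold for sufficiently small $\epsilon$, uniformly in $G$ and $\tilde G$. Write $\mu,\Sigma$ and $\tilde\mu,\tilde\Sigma$ for their means and covariances. By Lemma 5, $\tilde\Sigma$ has rank $d$. Let $\Pi,\tilde\Pi$ project onto the null spaces of $\Sigma,\tilde\Sigma$, and define
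$$
Q=G-\tilde G,\qquad \eta=\|\Pi-\tilde\Pi\|+\|\Pi\mu-\tilde\Pi\tilde\mu\|,\qquad e^{-T}=\epsilon+\eta^2,\qquad B=\frac T{(\log T)^2}.
$$
Lemma 5 gives $\eta\to0$, so $T\to\infty$. Both means are bounded, and
$$
\|\Pi(w-\mu)\|\le\eta(1+\|w\|)\quad |Q|\text{-a.e.},\qquad \int e^{s\|w\|}\,d|Q|\le4e^{As^2/4}. \tag{2}
$$

Let $N=\lceil2T\rceil$ and $\chi(t)=\mathrm P(Y<N)$, where $Y\sim\mathrm{Poi}(e^t/2)$. For $x\in\mathbb N_0$,
$$
e^{xt}\chi(t)=2^x\,\mathrm E\{Y(Y-1)\cdots(Y-x+1)\,\mathbb I(Y<N+x)\}. \tag{3}
$$
Interpolating between $x=0$ and $x=\lceil T\rceil$ gives
$$
e^{st}\chi(t)\le(8T)^s,\qquad 0\le s\le T,\quad t\in\mathbb R. \tag{4}
$$
For $J\subset\mathcal C$ and $y\in\mathbb C^p$ define
$$
\chi_J(w)=\prod_{j\in J}\chi(w_j)\prod_{j\in\mathcal C\setminus J}\{1-\chi(w_j)\},\qquad F_J(y)=\int e^{y'w}\chi_J(w)\,Q(dw).
$$
The functions $F_J$ are entire, and $\sum_J\chi_J=1$.

**Lemma 6.** *If $x\in\mathbb Z^J$ has entries in $[0,2B]$ and $\xi\in\mathbb R^{J^c}$ has $\|\xi\|\le\sqrt B$, then $|F_J(x+i\xi)|\le e^{-T+o(T)}$.*

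*Proof.* For each coordinate we construct a statistic $\psi_j(X_j)$, bounded by $e^{o(T)}$, whose conditional mean is the $j$th factor of $e^{(x+i\xi)'w}\chi_J(w)$ up to an error $e^{-T+o(T)}$. For Gaussian and exponential variables, use (1) and the bound $1/|\Gamma(1-i\xi_j)|\le e^{\pi|\xi_j|/2}$.

For a count, place $X_j$ independent uniform points in $[0,1]$. Given $W=w$, they form a Poisson process of rate $\lambda=e^{w_j}$. Let $Y$ count the points in $(1/2,1]$, and let $E$ be the first point, with $E=\infty$ if there is none. If $j\in J$, use the statistic in (3), which is at most $(8T)^{2B}$. If $j\notin J$, use
$$
\frac{E^{-i\xi_j}\,\mathbb I(E\le1/2,\ Y\ge N)}{\Gamma(1-i\xi_j)} .
$$
The two halves of the process are independent. Hence the mean of this statistic differs from $e^{i\xi_jw_j}\{1-\chi(w_j)\}$ by at most
$$
e^{\pi|\xi_j|/2}e^{-\lambda/2}\,\mathrm P(Y\ge N)\le e^{\pi|\xi_j|/2}\,2^{-N},
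$$
where we used $\mathrm E\,2^Y=e^{\lambda/2}$. In both cases, averaging over the uniform points gives $\psi_j$.

Under either law, outside an event of probability $Ce^{-T}$, we have $|X_j|\le CT$, $|\log X_j|\le CT$ and $X_j\le e^{C\sqrt T}$ for the three types. Set $\psi_j$ to zero outside these ranges. This changes the mean of $\prod_j\psi_j$ by at most $e^{-T+o(T)}$. Each truncated $\psi_j$ has total variation at most $e^{o(T)}$, so it is a complex mixture of indicators of intervals with total weight at most $e^{o(T)}$. The two means of the product thus differ by at most $e^{o(T)}\epsilon\le e^{-T+o(T)}$. ∎

We next use the theorem of Tucker (1956): a subspace of $\mathbb R^J$ and its orthogonal complement in $\mathbb R^J$ contain non-negative vectors whose sum is positive in every coordinate of $J$. Apply it to $S_J$, whose complement is $S^\perp\cap\mathbb R^J$. This gives a partition $J=J_0\cup J_1$ such that $J_1$ is silent or empty, and some non-negative $\nu^+\in S^\perp$ has support exactly $J_0$.

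**Lemma 7.** *Let $0<\rho<1-\kappa$ and $D=8T^{1-\rho}$. There is $b>0$ such that $|F_J(y)|\le e^{-bT}$ for all real $y$ with*
$$
3D\le y_j\le B\quad(j\in J_1),\qquad |y_j|\le3\quad(j\notin J_1).
$$
*The bound improves to $e^{-T+o(T)}$ if*
$$
\rho\kappa/(1-\kappa)<1/2. \tag{5}
$$

*Proof.* Choose $\gamma>\kappa/(1-\kappa)$ and $\alpha\in(0,1/2)$ with $\rho\gamma+\alpha<1-\rho$. Under (5), also require $\rho\gamma+\alpha<1/2$. Put
$$
R_j=T^\rho\ \ (j\in J_1),\qquad R_j=T^{\rho\min(\gamma,1)/p}\ \ (j\in J_0),\qquad D_j=8T/R_j .
$$
Then $D\le D_j=o(B)$.

*Step 1: an averaging measure.* For $I\subset J_1$ we have $\dim(S^\perp)_I=|I|-r(I)\ge(1-\kappa)|I|$. Definition 2 therefore applies to $S^\perp$ and $J_1$ with the exponent $\gamma$. The space $S^\perp\cap\mathbb R^{J_0}$ contains $\nu^+$, so Definition 2 applies to this space and $J_0$ with $a=1/p$ and the exponent $p$.

Lemma 2 now gives even measures $\beta_1$ on $S^\perp$ and $\beta_0$ on $S^\perp\cap\mathbb R^{J_0}$ such that $\hat\beta_l(2\pi h)=\mathbb I(h=0)$ for all $h\in\mathbb Z^{J_l}$ with $|h_j|\le R_j$. If $J_l$ is empty, let $\beta_l$ be the unit mass at zero.

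The measure $\beta=\beta_0*\beta_0*\beta_1*\beta_1$ has total variation at most $16$. It is supported on the vectors of $S^\perp$ of length at most $H=CT^{\rho\gamma}$. For all $h\in\mathbb Z^J$ with $|h_j|\le R_j$,
$$
\int e^{2\pi ih'\nu}\beta(d\nu)=\mathbb I(h=0),\qquad \int\nu\,e^{2\pi ih'\nu}\beta(d\nu)=0. \tag{6}
$$
Indeed, $\hat\beta_0^2$ has a double zero at $2\pi h$ if $h$ has a non-zero entry in $J_0$, and $\hat\beta_1^2$ has one for every other $h\ne0$. At $h=0$, the second identity follows from evenness.

*Step 2: interpolation.* Suppose for now that $3D_j\le y_j\le3B/2$ for all $j\in J$, and that $|y_j|\le3$ otherwise. Let $v=v(\nu)$ be the projection of $y+\nu$ onto $\mathbb R^{J^c}$. With the notation of Lemma 3,
$$
\begin{aligned}
&\int\sum_{x\in\mathbb Z^J}\Big\{\prod_{j\in J}k_{R_j}(x_j-y_j-\nu_j)\Big\}e^{-\nu'\mu}e^{(x+v)'w}\,\beta(d\nu)\\
&\qquad=e^{y'w}\int e^{\nu'(w-\mu)}\prod_{j\in J}\phi_{R_j,w_j}(y_j+\nu_j)\,\beta(d\nu).
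\end{aligned}\tag{7}
$$
On the right, first replace $e^{\nu'(w-\mu)}$ by $1+\nu'(w-\mu)$. By (2) and $H\eta\le1$, the remainder is at most $CH^2\eta^2e^{2\|w\|}$. Then replace each $\phi_{R_j,w_j}$ by its trigonometric polynomial. By (6), the resulting integral is exactly $1$. Since $\eta^2\le e^{-T}$, the expression (7) differs from $e^{y'w}$, for $|Q|$-almost every $w$, by at most
$$
T^Ce^{-T}\exp\Big(y'w+2\sum_{j\in J}D_j|w_j|+2\|w\|\Big).
$$
As $0\le y_j\pm2D_j\le2B$ on $J$, inequalities (2) and (4) bound the integral of this error against $\chi_J\,d|Q|$ by $e^{-T+o(T)}$. The weights on the left of (7) have total absolute mass at most $T^Ce^{CH}=e^{o(T)}$. Therefore
$$
|F_J(y)|\le e^{o(T)}\sup|F_J(x+v)|+e^{-T+o(T)}. \tag{8}
$$
The supremum is over the terms occurring in (7). These satisfy $D_j\le x_j\le2B$ on $J$ and $\|v\|\le2H$.

*Step 3: from imaginary to real arguments.* The definition of $v$ gives
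$$
v'w=\sum_{j\notin J}y_jw_j+\nu'\mu+\nu'(w-\mu)-\sum_{j\in J}\nu_jw_j .
$$
For complex $\zeta$ with $|\zeta|\le T^\alpha$, we use (2) and $T^\alpha H\le D$ to obtain
$$
|\zeta v'w|\le\sum_{j\in J}D_j|w_j|+CD+CT^\alpha(1+\|w\|).
$$
Since $x_j\ge D_j$ and $\alpha<1/2$, inequalities (2) and (4) yield $|F_J(x+\zeta v)|\le e^{o(T)}$ on this disc.

Apply Lemma 4 to $f(u)=F_J(x+isuv)$ at $u=-i/s$. In general, take $s=1/H$ and $a=T^\alpha H$. Lemma 6 bounds $|f|$ by $e^{-T+o(T)}$ on $[-1,1]$, and $\vartheta\to\rho\gamma/(\rho\gamma+\alpha)<1$. Hence $|F_J(x+v)|\le e^{-cT}$.

Under (5), take $s=T^\alpha/2$ and $a=2$ instead. Lemma 6 still applies because $T^\alpha H\le\sqrt B$, and now $\vartheta\to0$. Hence $|F_J(x+v)|\le e^{-T+o(T)}$. By (8), both claimed bounds hold for the vectors $y$ of Step 2.

*Step 4: the coordinates in $J_0$.* Let $y$ be as in the statement. Scale $\nu^+$ so that its entries on $J_0$ lie between $4D_j$ and $CD_j$. Then $y+\nu^+$ and $y+2\nu^+$ are covered by Step 2. Moreover,
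$$
\begin{aligned}
&F_J(y)-2e^{-\mu'\nu^+}F_J(y+\nu^+)+e^{-2\mu'\nu^+}F_J(y+2\nu^+)\\
&\qquad=\int e^{y'w}\big\{1-e^{(w-\mu)'\nu^+}\big\}^2\chi_J\,dQ .
\end{aligned}
$$
By (2) and (4), the right side is at most $\eta^2e^{o(T)}$ in absolute value. The coefficients on the left are $e^{o(T)}$, and the lemma follows. ∎

So far $T$ depends on the unknown distance $\eta$. The next lemma removes this dependence.

**Lemma 8.** *We have $\eta\le e^{-T+o(T)}$. In particular, $\epsilon\le e^{-T}\le2\epsilon$.*

*Proof.* Assume $\eta>0$. The projections have equal ranks, so $\|\tilde\Pi-\tilde\Pi\Pi\|=\|\tilde\Pi-\Pi\|$. Consequently,
$$
\mathrm E_G\|\tilde\Pi(W-\tilde\mu)\|^2\ge A^{-1}\|\tilde\Pi-\Pi\|^2+\|\tilde\Pi(\mu-\tilde\mu)\|^2\ge c\eta^2 .
$$
Hence there is a unit vector $\tilde\nu$ in the range of $\tilde\Pi$ for which $\ell(w)=\tilde\nu'(w-\tilde\mu)$ satisfies $\mathrm E_G\ell^2\ge c\eta^2$. We have $\ell=0$ $\tilde G$-almost surely. We also have $\ell=\eta\ell_0$ $G$-almost surely, where
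$$
\ell_0(w)=\eta^{-1}\tilde\nu'\{(\tilde\Pi-\Pi)w-\tilde\Pi\tilde\mu+\Pi\mu\}.
$$
The slope and the intercept of $\ell_0$ have norm at most $1$.

Apply Lemma 7 with $J=\mathcal C$ and $\rho=(1-\kappa)/2$, for which (5) holds. Let $y=4D\mathbf 1_{J_1}$, where $\mathbf 1_{J_1}$ is the indicator vector of $J_1$, and consider
$$
\int(e^{\ell}-1)(e^{\ell_0}-1)\,e^{y'w}\chi_{\mathcal C}\,dQ .
$$
This is a combination, with bounded coefficients, of four values of $F_{\mathcal C}$ within distance $2$ of $y$. It is therefore at most $e^{-T+o(T)}$.

The law $\tilde G$ contributes nothing to the integral. Under $G$ the integrand is non-negative, and on any fixed ball it is at least $c\eta e^{-CD}\ell_0^2$. By the tail bound, a sufficiently large fixed ball carries at least half of $\mathrm E_G\ell_0^2\ge c$. The integral is thus at least $c\eta e^{-CD}$, which proves the first claim. It follows that $\eta^2\le e^{-T}/2$, which gives the second. ∎

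**Completion of the proof.** Fix $J$ and a real $y$ with $\|y\|\le1$, and put
$$
f(\zeta)=(8T)^{-|J_1|\zeta}F_J(y+\zeta\mathbf 1_{J_1}).
$$
Let $L\ge\log T$. Using (4) for $\operatorname{Re}\zeta\ge0$ and (2) throughout, we obtain
$$
|f(\zeta)|\le e^{CL^2},\qquad -L\le\operatorname{Re}\zeta\le T. \tag{9}
$$
Lemma 7 bounds $f$ on $[4D,B/2]$. We now apply Lemma 4, after mapping a suitable subinterval affinely onto $[-1,1]$.

Suppose that $\kappa<1/2$. Choose $\rho\in(1/2,1-\kappa)$, so that (5) holds, and let $L=\sqrt B$. Use the interval $[4D,L]$ and $a=2$. The ellipse lies in the strip of (9), where $|f|\le e^{o(T)}$. Since $D=o(L)$, the point $\zeta=0$ corresponds to $u=-1-o(1)$, and $\vartheta\to0$. Thus $|F_J(y)|=|f(0)|\le e^{-T+o(T)}$.

Suppose that $\kappa\ge1/2$. Choose any $\rho\in(0,1-\kappa)$ and let $L=c_0T^\rho$ with a small constant $c_0$, so that $L\le D$. Use the interval $[4D,12D]$ and $a=2+L/(4D)$. The ellipse again lies in the strip of (9). The point $\zeta=0$ corresponds to $u=-2$, and $1-\vartheta\ge cL/D$. Hence
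$$
\log|F_J(y)|\le CL^2-cbTL/D=(Cc_0^2-cbc_0/8)\,T^{2\rho},
$$
and the coefficient is negative for small $c_0$.

Summing over $J$, the function $F(y)=\int e^{y'w}dQ$ satisfies $|F|\le e^{-T_1}$ on the real unit ball. Here $T_1=T-o(T)$ in the first case and $T_1=cT^{2\rho}$ in the second. For a real unit vector $y$, apply Lemma 4 to $u\mapsto F(uy)$ with $a=T_1^{1/3}$, using (2) on the ellipse. This gives $|F(uy)|\le e^{-T_1+o(T_1)}$ for complex $|u|\le1$.

Cauchy's estimates give the same bound for $\int y'w\,dQ$ and $\int(y'w)^2dQ$, and hence for the differences of the means and covariances. Finally, $T=\log\epsilon^{-1}+O(1)$ by Lemma 8, and $\rho$ may be taken arbitrarily close to $1-\kappa$. ∎

### A.3 Proof of Theorem 3

Let $V=S\cap\mathbb R^I$. Non-empty subsets of $I$ are silent, so for $K\subset I$,
$$
\dim V_K=r(I)-r(I\setminus K)\ge\kappa|K| .
$$
Choose $\rho_1$ with $1-\kappa<\rho_1<\min(\rho,1)$, and then $\gamma>(1-\kappa)/\kappa$ with $(1-\rho_1)\gamma<\rho_1$. In this proof, put
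$$
T=\log n,\qquad R=T^{\rho_1},\qquad D=2T/R .
$$
By non-resonance, the points $\Pi_Vx$ with $x\in\mathbb Z^I$ and $\|x\|_1\le D$ are at least $cD^{-\gamma}$ apart. Let $\beta$ be the measure that Lemma 2 provides for this set. It is supported in a ball of radius $H=CD^\gamma$, and $R/H\ge T^c$ for large $n$.

*Step 1: a function orthogonal to the low factorial moments.* Choose orthonormal coordinates $z_l$ on $V$ with first axis $e$. Let $g$ be the probability density on $V$ proportional to $\prod_l\exp\{-\cosh(z_l/H)\}$, and define
$$
q(z)=\frac{\partial^2}{\partial z_1^2}\int g(z-iv)\,\beta(dv).
$$
This function is real and even. For $|t|\le1$ we have $\operatorname{Re}\cosh(s+it)\ge\frac12\cosh s$, and therefore
$$
|q(z)|\le C\exp(-ce^{c\|z\|/H}).
$$
A contour shift and integration by parts give, for $t\in V$,
$$
\int_Ve^{t'z}q(z)\,dz=t_1^2\,\hat\beta(t)\int_Ve^{t'z}g(z)\,dz .
$$
Thus $\int zz'q=2ee'$, while $\int e^{x'z}q=0$ for all $x\in\mathbb Z^I$ with $\|x\|_1\le D$, including $x=0$.

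Since $R/H\ge T^c$, the decay of $q$ implies, for large $n$,
$$
\int_{\|z\|>R}(1+\|z\|^2)e^{D\|z\|}|q(z)|\,dz\le e^{-T^2}.
$$
Restrict $q$ to the ball $\|z\|\le R$ and subtract its average on that ball. The resulting function $q_n$ is even and bounded by $C$, and it satisfies
$$
\int q_n=0,\qquad\int zz'q_n=2ee'+o(1),\qquad \Big|\int e^{x'z}q_n\Big|\le n^{-2}\quad(x\in\mathbb Z^I,\ \|x\|_1\le D). \tag{10}
$$

*Step 2: placing it in the tail.* As $I$ is silent, some $v_0\in S$ has entries at most $-1$ on $I$. Let $\tilde z$ be uniform on the unit ball of $S\cap V^\perp$, or zero if this space is trivial. Let $Q_n$ be the image of the product of $q_n(z)\,dz$ and the law of $\tilde z$ under the map
$$
w=\mu+3Rv_0+z+\tilde z .
$$
Put $G_n=G_0+\frac12\exp(-T^{2\rho})Q_n$.

The signed measure $Q_n$ has mass zero and a bounded density on $\mu+S$. On its support, the density of $G_0$ is at least $e^{-CR^2}$. Since $R^2=o(T^{2\rho})$, the measure $G_n$ is a probability law for large $n$, and claim 1 holds. By evenness and (10), $\int w\,dQ_n=0$ and $\int ww'dQ_n=2ee'+o(1)$. Hence $G_n$ has mean $\mu$, and claim 3 holds.

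*Step 3: indistinguishability.* Fix $\tilde z$. The coordinates of $w$ outside $I$ do not depend on $z$, so only the counts in $I$ need to be considered. Expand each factor $\exp(-e^{w_j})$ of their probability mass function in a power series. The total variation of their signed mixture is then at most
$$
\sum_{x\in\mathbb N_0^I}\frac{2^{\|x\|_1}}{\prod_jx_j!}\,\Big|\int e^{x'w}q_n(z)\,dz\Big| .
$$
For large $n$ we have $w_j\le-R$ for all $j\in I$ and $\|z\|\le R$. When $\|x\|_1\le D$, the integral is at most $n^{-2}$ in absolute value by (10). Otherwise it is at most $CR^de^{-RD}=CR^dn^{-2}$. The coefficients sum to $e^{2|I|}$.

Averaging over $\tilde z$, the total variation distance between $P_{G_n}$ and $P_{G_0}$ is at most $CR^dn^{-2}$. For $n$ observations it is at most $CR^d/n$, which proves claim 2. ∎

### A.4 Proofs of Theorem 1 and Corollary 1

**Proof of Theorem 1.** The inequality of Vapnik and Chervonenkis (1971), applied to products of intervals, gives
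$$
\mathrm P\{\Delta(P_n,P_G)\ge t\}\le Cn^{2p}e^{-cnt^2}.
$$
For large $n$, the true law therefore satisfies the constraint defining $\hat G$ with probability at least $1-1/n$. On this event, $\hat d\le d$ and $\Delta(P_G,P_{\hat G})\le2n^{-1/2}\log n$. Lemma 5 then gives $\hat d=d$ and uniform consistency, which is all that the upper bound requires when $\kappa=1$. For $\kappa<1$, apply Theorem 2. The complementary event contributes at most $C/n$ to the risk.

For the lower bounds, take $G_0=\mathrm N(0,\Pi_S)$. Since $A\ge4d$, it satisfies the tail and eigenvalue inequalities of $\mathcal G(S)$ strictly. For any $G_1\in\mathcal G(S)$, the two-point inequality gives
$$
\mathcal R_n(S)\ge\tfrac12\|\Sigma(G_1)-\Sigma(G_0)\|\,\{1-\mathrm{TV}(P_{G_0}^{\otimes n},P_{G_1}^{\otimes n})\},
$$
where TV is the total variation distance.

Take first $G_1=\mathrm N(0,(1+cn^{-1/2})\Pi_S)$ with $c$ small. The distance is at most $1/2$ even if $W$ is observed, so $\mathcal R_n(S)\ge cn^{-1/2}$. If $\kappa\ge1/2$, take instead the law $G_n$ of Theorem 3, which belongs to $\mathcal G(S)$ for large $n$. This gives $\mathcal R_n(S)\ge c\exp\{-(\log n)^{2\rho}\}$ for every $\rho>1-\kappa$. ∎

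**Proof of Corollary 1.** Every non-empty set is silent. We use the base packing theorem of Edmonds (1965): a finite family of vectors contains two disjoint bases of its span if and only if deleting any subfamily $I$ lowers the rank by at most $|I|/2$. This proves the equivalence in part 2.

The inequality $\kappa<1/2$ means that $|I|-1\ge2r(I)$ for every non-empty $I$. Equivalently, $|K|\ge2r(K\cup\{j\})$ for every row $j$ and every set $K$ not containing $j$. For $K=\emptyset$, this says that the rows other than $j$ still have rank $d$. For general $K$, it is Edmonds' condition for those rows. This proves the equivalence in part 1. The rates follow from Theorem 1. ∎
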